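\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\oy}{\overline{y}}
\newcommand{\uy}{\underline{y}}
\newcommand{\oz}{\overline{z}}
\newcommand{\uz}{\underline{z}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{One Violation per Peer: The Breaking Point of Mode-Suppression in P2P Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mode-suppression stabilizes a P2P swarm at every arrival rate by banning transfers of the most frequent chunks. This guarantee assumes that the ban is never broken, and we ask how often it may be broken. In the Poisson random-contact model with $m$ chunks, give each peer an independent number $K$ of passes, each good for one banned download, and let $\kappa=\E\min(K,m-1)$. Peers may follow any Markov strategy that downloads something whenever a permitted chunk is offered and gives the rarest chunks a fair chance. We show that the breaking point is one violation per peer. If $\kappa<1$, the swarm is stable at every arrival rate $\lambda$, and the mean sojourn time is $O(\log\lambda)$ as $\lambda$ grows. If $\kappa>1$ and peers with passes never decline a download, the swarm is stable when $\lambda$ is below the seed rate and transient when it is above, just as with no suppression. In particular, the critical fraction of clients that ignore the ban altogether is $1/(m-1)$. The cause is that the policy relies on exact ties between chunk counts. We then give a variant that coincides with mode-suppression in an obedient swarm started empty, but is stable at every arrival rate whenever $\kappa<m-1$.
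\end{abstract}

\section{Introduction}

In a peer-to-peer (P2P) network, a file is cut into $m$ chunks, and peers pass on the chunks they hold while collecting the rest. Every arrival brings upload capacity, so one hopes that a single seed can support any arrival rate. Hajek and Zhu~\cite{HZ} showed that this fails if peers accept every useful transfer and leave on completion. When the arrival rate $\lambda$ exceeds the seed rate $U$, the swarm is transient. The mechanism is a growing \emph{one club} of peers that lack only one chunk, the same for all of them.

Reddyvari, Parag and Shakkottai~\cite{RPS} proposed a simple remedy called \emph{mode-suppression} (MS). The chunks with the largest count, the modes, may not be transferred when that count exceeds the smallest one by at least a threshold $T$. They proved that MS is stable for all $\lambda$ and $T$. However, the rule asks a peer to turn down a chunk that it wants. Some users will be impatient, and some will run clients that do not implement the rule. How many violations can MS absorb?

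One might expect the answer to be a fixed fraction of all transfers. The way in which MS stops a one club suggests otherwise. If the club lacks chunk $1$, then newcomers are kept out because chunks $2,\dots,m$ are \emph{exactly tied}, so that all of them are modes. One banned download of chunk $2$ makes it the only mode. The other $m-2$ common chunks are then permitted until each has gained a copy. Thus a single violation buys $m-1$ downloads, which is the price of admitting one newcomer to the club. This points to a tolerance of one violation per peer, however long the file is. We prove that this is the true threshold, and we show how to raise it.

\subsection{Related Work on Suppression and Compliance}

Zhu and Hajek~\cite{ZH} showed that the swarm is stable at all rates if peers linger long enough, on average, to upload one more chunk after finishing. For peers that leave at once, stable policies include the sampling rules of~\cite{NRE,OAN}, group suppression~\cite{BW} (proved stable there for $m=2$), and MS~\cite{RPS}. Khan, Moharrami and Subramanian~\cite{KMS} combine rarest-first with a softer form of MS, and prove stability for several interacting swarms and scalability for one swarm. Their policy transfers a mode with a probability that vanishes exponentially in the gap between the extreme counts. The violations studied here do not become rarer as the gap grows.

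These stability theorems assume that every peer follows the protocol. Bilgen and Wagner~\cite{BW} point out that a downloader has an incentive to accept a chunk that the protocol denies it. We know of no earlier result that determines how much of this behavior MS can withstand.

Our proofs borrow several ideas. The Lyapunov function of~\cite{OAN} adds to the number of missing chunks a penalty for having few empty peers and a penalty for having few holders of a chunk. Ours has the same outline, with different penalties and a new term that accounts for violations. The split into club peers and young peers is from~\cite{HZ}. Their comparison of the young peers with an infinite-server queue is not available here, since obedient young peers must wait for violations by others. The use of a moment bound for sojourn times follows~\cite{RPS}.

\subsection{Main Results}

We use the model of~\cite{RPS}, except that each peer arrives with a random number $K$ of \emph{passes}. A pass allows its owner one download of a suppressed chunk. Joining the one club takes $m-1$ downloads, so the relevant parameter is
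\begin{equation}
\kappa\triangleq\E\min(K,m-1).
\end{equation}
A strategy for using passes is \emph{admissible} if peers download something whenever a permitted chunk is offered, and pick each offered rarest chunk with probability at least $1/m$. It is \emph{eager} if, in addition, peers with passes never decline a download. We prove the following for all $m\ge2$, all $T\ge1$ and all positive contact rates.
\begin{enumerate}
\item If $\kappa<1$, then MS is stable for all $\lambda$ under every admissible strategy (Theorem~\ref{thm:stable}), with mean sojourn time $O(\log\lambda)$ as $\lambda\to\infty$ (Theorem~\ref{thm:sojourn}).
\item If $\kappa>1$ and the strategy is eager, then MS is stable for $\lambda<U$ (Theorem~\ref{thm:light}) and transient for $\lambda>U$ (Theorem~\ref{thm:transient}).
\item \emph{Excess-suppression} (ES) bans every chunk whose count is at least $T$ above the minimum. It coincides with MS if the swarm starts empty and nobody has passes. It has the guarantees of item 1 whenever $\kappa<m-1$, and this range is sharp (Proposition~\ref{prop:same} and Theorem~\ref{thm:ES}).
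\end{enumerate}
The case $K\equiv0$ contains the stability theorem of~\cite{RPS}, and eager peers with $K\equiv m$ give the model of~\cite{HZ}. Our results locate the transition between the two. For example, with $m=1001$ and $\lambda>U$, MS is unstable as soon as more than $0.1\%$ of arriving clients ignore it. Table~\ref{tbl} gives a summary. We leave open the borderline cases $\kappa=1$, $\lambda\ge U$ and $\kappa>1$, $\lambda=U$.

\begin{table}[ht]
\centering
\caption{Eager peers, with $\lambda>U$ and $m\ge3$}
\label{tbl}
\begin{tabular}{|c|c|c|c|c|}
\hline
Policy & $\kappa=0$ & $0<\kappa<1$ & $1<\kappa<m-1$ & $\kappa=m-1$\\ \hline\hline
Mode-suppression & Stable~\cite{RPS} & Stable & Transient & Transient\\ \hline
Excess-suppression & Same as MS & Stable & Stable & Transient\\ \hline
\end{tabular}
\end{table}

\section{System Model}

The file has $m\ge2$ chunks, all held by a permanent seed. Peers arrive with no chunks as a Poisson process of rate $\lambda>0$, and they leave on completing the file. Their initial numbers of passes are independent copies of a random variable $K\in\{0,\dots,m\}$. Passes cannot be handed to other peers.

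\subsection{Contact Processes}
At rate $\mu>0$, each peer acts as a recipient and picks a source uniformly among all peers, itself included. At rate $U>0$, the seed acts as a source and picks a recipient uniformly. These clocks are independent Poisson processes. If the recipient holds the set of chunks $S$ and the source holds $B$, we call $B\setminus S$ the \emph{offer}. At most one offered chunk is downloaded, and this takes no time.

\subsection{State Space}
A peer has type $(S,k)$ if it holds $S\subsetneq[m]$ and has $k$ passes left. The state $x=(x_{S,k})$ lists the number of peers of each type, and $N$ is their total. Let $y_j$ be the number of peers holding chunk $j$, and let $z_j=N-y_j$ be the number lacking it. Put
\[
\oy=\max_jy_j,\quad \uy=\min_jy_j,\quad \oz=N-\uy,\quad \uz=N-\oy,\quad Z=\sum_jz_j .
\]
Chunk $j$ is a \emph{mode} if $y_j=\oy$, or equivalently $z_j=\uz$. It is \emph{rarest} if $y_j=\uy$. The letter $r$ always denotes a rarest chunk. Every peer lacks some chunk, so $N\le Z\le mN$ and $\oz\ge N/m$.

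\subsection{State Transitions}
An arrival raises every $z_j$ by one. A download of chunk $j$ lowers $z_j$ by one and leaves the other $z_i$ unchanged, whether or not the peer departs. We write $\Lambda=\Lambda(x)$ for the total download rate. If $Q$ is the generator and $f$ is a function of the state, put
\[
Qf(x)=\sum_{x'}Q(x,x')\big(f(x')-f(x)\big),\qquad
Q^+f(x)=\sum_{x'}Q(x,x')\big(f(x')-f(x)\big)^+ .
\]
In particular,
\begin{equation}\label{eq:QZ}
QZ=m\lambda-\Lambda .
\end{equation}

\section{Mode-Suppression with Violations}

Fix an integer $T\ge1$. As in~\cite{RPS}, the \emph{suppressed} chunks are the modes if $\oy-\uy\ge T$, in which case we say that suppression is \emph{on}. Otherwise no chunk is suppressed. A rarest chunk is never suppressed. A download of a suppressed chunk is a \emph{violation}. It requires a pass and uses that pass up. All other downloads are \emph{lawful}.

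\subsection{Strategies}
A strategy specifies the distribution of the chunk to be downloaded, if any, as a function of the state, the recipient's type and the source's chunks. It is \emph{admissible} if it satisfies (A1) and (A2) below, and \emph{eager} if it also satisfies (A3).
\begin{itemize}
\item[(A1)] If the offer contains an unsuppressed chunk, then some chunk is downloaded.
\item[(A2)] Each rarest chunk in the offer is downloaded with probability at least $1/m$.
\item[(A3)] If the recipient has a pass and the offer is nonempty, then some chunk is downloaded.
\end{itemize}
All strategies in this paper are admissible. For example, a peer with a pass may look at the whole state, decide which bans to disregard, and then choose uniformly or by rarest-first with uniform tie-breaking. A \emph{legacy peer} is an eager peer with $K=m$. It never runs out of passes, so the ban does not constrain it.

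The resulting Markov chain $X(t)$ is nonexplosive, since each peer downloads at most $m$ times. Every state leads to the empty state, through uploads of rarest chunks by the seed. We take the state space to be the set of states reachable from the empty state, so that $X$ is irreducible. \emph{Stable} means positive recurrent.

\subsection{Bounds on the Transition Rates}
When $N\ge1$, a given peer meets a source holding $j$ at rate $R_j/N$, where $R_j\triangleq U+\mu y_j$. Define
\[
\zeta\triangleq\uz/m .
\]

\begin{lemma}\label{lem:rates}
Let $N\ge1$.
\begin{enumerate}
\item[(a)] If $j$ is not suppressed, then $\Lambda\ge z_jR_j/N$. In particular, $\Lambda\ge(U+\mu\uy)/m$.
\item[(b)] A peer lacking a rarest chunk $r$ downloads it at rate at least $R_r/(mN)$.
\item[(c)] If a given peer makes lawful downloads at rate $d$, then $\zeta d\le\Lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
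Part (a) follows from (A1) and $z_r\ge N/m$, and (b) follows from (A2). For (c), $d$ is at most the sum of $R_j/N$ over unsuppressed $j$. For each such $j$, (a) gives $\uz R_j/N\le\Lambda$.
\end{IEEEproof}

The \emph{slack} of a peer of type $(S,k)$ is $m-|S|-k$. Let $v$ be the number of peers with slack at least $2$, and let $u_j$ be the number of holders of $j$ with slack at least $1$. For a counter $w$, write $w^\uparrow$ and $w^\downarrow$ for the total rates of the transitions that raise and lower it.

\begin{lemma}\label{lem:slack}
Each $w\in\{v,u_1,\dots,u_m\}$ changes by at most one per transition and satisfies $\zeta w^\downarrow\le w\Lambda$.
\end{lemma}
\begin{IEEEproof}
A transition involves a change to only one peer. A violation preserves slack, and it cannot complete the file of a peer with positive slack. Hence $w$ falls only when one of the $w$ counted peers makes a lawful download. Apply Lemma~\ref{lem:rates}(c).
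\end{IEEEproof}

\section{Stability Region under Violations}

We use two standard facts about an irreducible, nonexplosive Markov chain on a countable space; see the appendix of~\cite{HZ}, and~\cite{RPS}.

\textbf{Foster--Lyapunov criterion:} \emph{If $V\ge0$ has finite sublevel sets, and $QV\le-\epsilon<0$ outside a finite set, then the chain is positive recurrent.}

\textbf{Moment bound:} \emph{If the chain is positive recurrent, $V,f,g\ge0$, and $QV\le-f+g$ everywhere, then $\E f\le\E g$ in stationarity.}

The idea of the proof is as follows. By~\eqref{eq:QZ} and Lemma~\ref{lem:rates}(a), $Z$ drifts down unless some chunk has few holders. In that case the swarm recovers in three steps. First, if few peers lack the mode, their number grows, because arrivals outnumber usable passes. Second, once many peers lack the mode, Lemma~\ref{lem:slack} shows that peers with slack accumulate unless $\Lambda$ is large. Third, these peers collect the rare chunk and stay. The next lemma handles the last two steps, and the one after it handles the first.

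\begin{lemma}\label{lem:hinge}
Let $\xi\ge0$ and $w\in\{0,1,\dots\}$ be functions of the state that change by at most one per transition and satisfy $\xi w^\downarrow\le w\Lambda$. Let $\phi$ be concave and nondecreasing on $\{0,1,\dots\}$, with $\phi(0)=0$. For $\epsilon>0$, define the penalty $H=(\epsilon\xi-\phi(w))^+$ and its \emph{gain}
\[
G=w^\uparrow\big(\phi(w+1)-\phi(w)\big)\ind{\phi(w+1)\le\epsilon\xi}.
\]
Then $QH\le\epsilon\lambda+3\epsilon\Lambda-G$ and $Q^+H\le\epsilon\lambda+3\epsilon\Lambda$.
\end{lemma}
\begin{IEEEproof}
In a transition that takes $w$ to $w'$, the change in $H$ is at most $\epsilon+\beta$, where
\[
\beta=(\epsilon\xi-\phi(w'))^+-(\epsilon\xi-\phi(w))^+
\]
and $\xi$ is evaluated before the transition. The terms $\epsilon$ contribute $\epsilon(\lambda+\Lambda)$ in total. Transitions with $w'\ge w$ have $\beta\le0$, and together their $\beta$ terms contribute at most $-G$.

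For $w'=w-1$ we claim that $w\beta\le2\epsilon\xi$. This is clear if $w=1$ or $\beta=0$. Otherwise $\phi(w-1)<\epsilon\xi$, and concavity gives
\[
\beta\le\phi(w)-\phi(w-1)\le\frac{\phi(w-1)}{w-1}\le\frac{2\epsilon\xi}{w}.
\]
So these transitions contribute $w^\downarrow\beta\le2\epsilon\Lambda$. Both bounds follow.
\end{IEEEproof}

Next we count the passes that can still be spent on chunks other than $j$:
\[
P_j\triangleq\sum_{S,k}x_{S,k}\min\big(k,\,|[m]\setminus(S\cup\{j\})|\big).
\]
An arrival raises $P_j$ by $\hat K\triangleq\min(K,m-1)$. A download lowers $P_j$ by zero or one, and a violation with a chunk other than $j$ lowers it by exactly one. We would like to track $P_r$, but the identity of the rarest chunk changes over time. We therefore take a minimum over all chunks. For $a\in(0,1/2]$, let
\[
F_j=P_j-\min(\uz,az_j)-az_j,\qquad F=\min_jF_j,\qquad
\mathcal E=\{x:\ \uy+\uz+2<a\oz\}.
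\]

\begin{lemma}\label{lem:ledger}
If $N\ge2m(T+1)$, then $QF\le\lambda(\kappa-1_{\mathcal E})+2a\Lambda$.
\end{lemma}
\begin{IEEEproof}
\textbf{Downloads.} We show that a download of chunk $i$ raises each $F_j$ by at most $2a$. Suppose first that $i$ is not a mode, or that $i=j$ is a mode, or that $\uz\ge az_j+1$. In the first case $\uz$ does not change. In the other two, $\min(\uz,az_j)=az_j$ both before and after the download. In all three cases the claim follows, because $P_j$ does not rise and $z_j$ falls by at most one.

In the remaining case, $i\ne j$ is a mode and $\uz<az_j+1\le\oz/2+1$. Then
\[
\oy-\uy=\oz-\uz>\frac{N}{2m}-1\ge T,
\]
so the download is a violation. Now $P_j$ falls by one, $z_j$ is unchanged, and $\min(\uz,az_j)$ falls by at most one. Hence $F_j$ does not rise.

\textbf{Arrivals.} An arrival raises $F_j$ by at most $\hat K$, and by at most $\hat K-1$ if $az_j\ge\uz+1$. The change in $F$ is at most the change in a currently minimal $F_j$. It thus suffices to show that, on $\mathcal E$, no $j$ with $az_j<\uz+1$ is a minimizer.

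A peer lacking $r$ contributes no more to $P_r$ than to $P_j$, and a holder of $r$ contributes at most one more. So $P_r\le P_j+\uy$. On $\mathcal E$ we have $F_r=P_r-\uz-a\oz$. Therefore $az_j<\uz+1$ implies
\[
F_j\ge P_j-2az_j>P_r-\uy-2\uz-2>F_r,
\]
as required.
\end{IEEEproof}

\begin{theorem}\label{thm:stable}
If $\kappa<1$, then MS is stable for every $\lambda>0$ and every admissible strategy.
\end{theorem}
\begin{IEEEproof}
Since $\kappa<m-1$, we have $p\triangleq\Prob(K\le m-2)>0$. Choose the following constants, none of which depends on $\lambda$ or on the strategy:
\begin{gather}
C=\frac{m+2}{1-\kappa},\qquad a=\frac1{8C},\qquad b=\frac{a}{2m^2},\label{eq:const1}\\
\epsilon=\frac1{12(m+1)},\quad \ell=\frac{2mC}{\mu},\quad C_0=\frac Cp,\quad
\gamma=\frac{\epsilon b}{2C_0},\quad C_1=\frac{mC}{\gamma\min(U,\mu)}.\label{eq:const2}
\end{gather}
Let $\psi(u)=\sum_{i=1}^u1/i$, and define
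\begin{equation}\label{eq:V}
V=Z+CF+(\epsilon\zeta-C_0v)^++\sum_{j=1}^m\big(\epsilon\zeta-C_1\lambda\psi(u_j)\big)^+ .
\end{equation}
Since $CF\ge-2aC\oz\ge-Z/4$, we have $V\ge N/2$. Suppose that $N\ge N_0$, where
\begin{equation}\label{eq:N0}
N_0=\max\Big\{2m(T+1),\ \frac{\ell\lambda+2}{\gamma},\ \frac{C_1\lambda\,(1+\log(1+\ell\lambda))}{\epsilon b}\Big\}.
\end{equation}
By Lemma~\ref{lem:slack}, Lemma~\ref{lem:hinge} applies to the $m+1$ penalties in~\eqref{eq:V}. Let $G$ be the sum of their gains. Their total drift is at most $\lambda+\Lambda/4-G$. We add~\eqref{eq:QZ} and Lemma~\ref{lem:ledger}, and use $m+1+C\kappa=C-1$, to get
\begin{equation}\label{eq:QV}
QV\le(C-1)\lambda-\Lambda/2-C\lambda1_{\mathcal E}-G .
\end{equation}
We show that one of the three subtracted terms is at least $C\lambda$. The following four regions cover all states with $N\ge N_0$.

\textbf{Region 1: $\uy\ge\ell\lambda$.} Lemma~\ref{lem:rates}(a) gives $\Lambda/2\ge\mu\ell\lambda/(2m)=C\lambda$.

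\textbf{Region 2: $\uy<\ell\lambda$ and $\zeta<bN$.} Here $\uz<mbN$ and $\uy+2<\gamma N\le mbN$. Hence $\uy+\uz+2<aN/m\le a\oz$, and the state is in $\mathcal E$.

\textbf{Region 3: $\zeta\ge bN$ and $v+1\le2\gamma N$.} Here $C_0(v+1)\le\epsilon\zeta$. An arrival with $K\le m-2$ raises $v$, so $G\ge p\lambda C_0=C\lambda$.

\textbf{Region 4: $\uy<\ell\lambda$, $\zeta\ge bN$ and $v+1>2\gamma N$.} At least $v-\uy\ge\gamma N$ peers have slack at least $2$ and lack $r$. When one of them downloads $r$, it stays and $u_r$ rises. Lemma~\ref{lem:rates}(b) and $u_r\le\uy$ give
\[
u_r^\uparrow\ge\frac{\gamma R_r}{m}\ge\frac{\gamma\min(U,\mu)}{m}\,(u_r+1).
\]
Also $C_1\lambda\psi(u_r+1)\le\epsilon bN\le\epsilon\zeta$ by~\eqref{eq:N0}. So $G\ge u_r^\uparrow C_1\lambda/(u_r+1)\ge C\lambda$.

We conclude that
\begin{equation}\label{eq:neg}
QV\le-\lambda\qquad\text{whenever }N\ge N_0,
\end{equation}
and the Foster--Lyapunov criterion applies.
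\end{IEEEproof}

The case $\lambda<U$ needs its own proof. It does not follow from~\cite{HZ}, because suppression can waste contacts made by the seed.

\begin{theorem}\label{thm:light}
If $\lambda<U$, then MS is stable for every distribution of $K$ and every eager strategy.
\end{theorem}
\begin{IEEEproof}
Let $h_i$ be the number of peers that lack $i$ and have a pass, and put $\xi_i=\max(z_i-\uz,h_i)$. This changes by at most one per transition. If $z_i>\uz$, then $i$ is not suppressed, so $(z_i-\uz)R_i/N\le\Lambda$. By (A3), also $h_iR_i/N\le\Lambda$. For $j\ne i$, let $w_{ji}$ count the peers that hold $j$ and lack $i$. Since $w_{ji}^\downarrow\le w_{ji}R_i/N$, the pair $(\xi_i,w_{ji})$ satisfies the hypothesis of Lemma~\ref{lem:hinge}.

For this proof only, set
\[
\delta=U-\lambda,\quad \eta=\frac{\delta}{4(m+1)\lambda},\quad b=\frac{\delta}{6mU},\quad
\epsilon=\frac1{6m^2},\quad \ell=\frac{2mU}{\eta\mu},\quad C=\frac{2m}{b\eta},
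\]
and
\[
V=\oz+\eta\Big[Z+\sum_j(\epsilon\zeta-Cu_j)^++\sum_j\sum_{i\ne j}(\epsilon\xi_i-Cw_{ji})^+\Big].
\]
There are $m^2$ penalties. If $G$ is the sum of their gains, then
\[
QV\le Q\oz+\delta/4-\eta(\Lambda/2+G),\qquad Q\oz\le\lambda .
\]
Thus $QV\le-\delta/4$ if either $\Lambda/2+G\ge U/\eta$ or $Q\oz\le-\delta/2$. The former holds when $\uy\ge\ell$, by Lemma~\ref{lem:rates}(a). So let $\uy<\ell$ and let $N$ be large. Note that $u_r<\ell$ and $w_{ri}<\ell$.

\textbf{Region 1: $\xi_i\ge bN$ for some $i\ne r$.} Since $z_i\ge\xi_i$, at least $bN/2$ peers lack both $i$ and $r$. By Lemma~\ref{lem:rates}(b), $w_{ri}^\uparrow\ge bU/(2m)$. Also $C(w_{ri}+1)\le\epsilon\xi_i$ for large $N$. Hence $G\ge CbU/(2m)=U/\eta$.

\textbf{Region 2: $\xi_i<bN$ for all $i\ne r$, and $\uz\ge2bN$.} Fix $i\ne r$. At least $z_i-h_i-\uy\ge bN/2$ peers have no pass and lack both $i$ and $r$. They have slack at least $2$, so $u_r^\uparrow\ge bU/(2m)$. Also $C(u_r+1)\le\epsilon\zeta$ for large $N$, and again $G\ge U/\eta$.

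\textbf{Region 3: $\xi_i<bN$ for all $i\ne r$, and $\uz<2bN$.} Now $z_i<3bN$ for all $i\ne r$, so at least $(1-3mb)N$ peers lack only $r$. For large $N$, $z_r>N-\ell$ is the unique largest $z_j$, and a seed contact with any of these peers lowers $\oz$. Hence $Q\oz\le\lambda-(1-3mb)U=-\delta/2$.

The Foster--Lyapunov criterion completes the proof.
\end{IEEEproof}

\section{Instability Beyond One Violation per Peer}\label{sec:unstable}

In the lemmas of this section, the strategy is eager and $\kappa>1$. This forces $m\ge3$ and $\Prob(K\ge2)>0$. We show that, next to a large one club, the set of all other peers empties again and again, and usually does so before chunk $1$ reaches it.

A \emph{club peer} is one that holds $\{2,\dots,m\}$. The other peers are \emph{young}, and $Y$ is their number. Every young peer lacks some chunk $j\ge2$. Put
\[
Z'=\sum_{j\ge2}z_j,\qquad z'=\min_{j\ge2}z_j,\qquad P=P_1,
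\]
so that $Y\le Z'\le mY$. Let $\Lambda'$ be the total download rate of chunks $j\ge2$. A transfer between two peers needs a young source or a young recipient, so
\begin{equation}\label{eq:total}
\lambda+\Lambda\le\lambda+U+2\mu Y .
\end{equation}

Call a state \emph{dominated} if $Y\le N/4$ and $N\ge2T$. In such a state, $y_j-y_1\ge N/2\ge T$ for all $j\ge2$. So suppression is on, and the suppressed chunks are the $j\ge2$ with $z_j=z'$. Moreover, each young peer picks a club peer as its source at rate at least $\mu/2$.

\begin{lemma}\label{lem:young}
There are a function $f$ and constants $c_1,c_2,c_3>0$ such that $f=1$ when $Y=0$, $f\ge e^{c_1Z'}$ everywhere, and $Qf\le-c_2f+c_3$ in every dominated state.
\end{lemma}
\begin{IEEEproof}
Let
\[
\eta=\frac{\kappa-1}{2m},\qquad \epsilon=\frac{\eta\mu}{16m(\mu+U)},\qquad
\Phi=\eta Z'+z'-\min(P,\epsilon Z').
\]
Then $\Phi\ge\eta Z'/2$, and $\Phi=0$ when $Y=0$. Consider a dominated state with $Z'\ge1/\epsilon$. Downloads of chunk $1$ do not change $\Phi$.

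If $h$ young peers have a pass, then $h\le P\le mh$. So (A3) gives
\begin{equation}\label{eq:rateP}
\Lambda'\ge\mu P/(2m).
\end{equation}
If $z_2,\dots,z_m$ are not all equal, then the largest of them belongs to an unsuppressed chunk, and (A1) gives
\begin{equation}\label{eq:rateZ}
\Lambda'\ge\mu Z'/(2m).
\end{equation}

\textbf{Downloads of chunks $j\ge2$.} Each lowers $\eta Z'$ by $\eta$, and lowers $\min(P,\epsilon Z')$ by at most one. A violation also lowers $z'$ by one, so it changes $\Phi$ by at most $-\eta$.

Call a lawful download \emph{exceptional} if the recipient has a pass and $P<\epsilon Z'+1$. Any other lawful download lowers $\min(P,\epsilon Z')$ by at most $\epsilon$, and so changes $\Phi$ by at most $-\eta/2$. An exceptional download changes $\Phi$ by at most $1-\eta/2$. It can occur only when $z_2,\dots,z_m$ are not all equal. Each peer is a recipient at rate at most $\mu+U$, so by~\eqref{eq:rateZ} exceptional downloads, when they are possible, have total rate at most
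\[
(\mu+U)h\le2(\mu+U)\epsilon Z'=\frac{\eta\mu Z'}{8m}\le\frac{\eta\Lambda'}4 .
\]
Altogether, downloads contribute at most $-\eta\Lambda'/4$ to $Q\Phi$.

\textbf{Arrivals.} If $P+m\le\epsilon Z'$, an arrival changes $\Phi$ by $\eta(m-1)+1-\hat K$, whose mean is at most $-\eta m$. Otherwise an arrival raises $\Phi$ by at most $m$, while~\eqref{eq:rateP} gives $\Lambda'\ge\mu(\epsilon Z'-m)/(2m)$, which grows with $Z'$. In both cases, there is a constant $Z_0$ such that
\begin{equation}\label{eq:Phi}
Q\Phi\le-\eta(\lambda+\Lambda')/8\qquad\text{when }Z'\ge Z_0 .
\end{equation}

We now exponentiate, as in~\cite{Hajek}. The jumps of $\Phi$ have size at most $m$ and occur at rate at most $\lambda+\Lambda'$. Take $f=e^{\theta\Phi}$ with $\theta=\eta/(16m^2)$. Since $e^s-1\le s+s^2$ for $|s|\le1$, we get $Qf\le-\theta\eta\lambda f/16$ when $Z'\ge Z_0$. When $Z'<Z_0$, both $f$ and $Qf$ are bounded, by~\eqref{eq:total}.
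\end{IEEEproof}

A young peer is \emph{ready} if it has a pass or lacks an unsuppressed chunk $j\ge2$. By (A1) and (A3), a ready peer always downloads when its source is a club peer. A \emph{move} is either such a download by a ready peer of our choice, or the arrival of a peer with $K\ge2$. The strategy, not we, selects the chunk.

\begin{lemma}\label{lem:clear}
Start from a state with at least one club peer. Suppose that nobody holds chunk $1$, or that all states visited are dominated. Then we can reach $Y=0$ in at most $3Z'$ moves, whichever chunks the strategy selects.
\end{lemma}
\begin{IEEEproof}
In both cases chunk $1$ remains rarest, and suppression stays on once it is on. In the first case this is because nobody departs, so $\uy=0$ and $\oy$ cannot fall.

Let ready peers download until none is ready. This does not raise $z'$. If $Y>0$ at this point, then no young peer has a pass, and every $j\ge2$ with $z_j>0$ is suppressed. There is at least one such $j$, and it is a mode. Hence suppression is on and $z_2=\dots=z_m=z$ for some $z\ge1$.

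Bring in a newcomer with $K\ge2$, and let it download some chunk $i$. Now $z_i=z$, and $z_j=z+1$ for the other $j\ge2$. Let the \emph{other} young peers download until none of them is ready. They have no passes, so $z'$ stays at $z$. While some $z_j$ equals $z+1\ge2$, one of them lacks the unsuppressed chunk $j$ and is ready. So this stage ends with $z_2=\dots=z_m=z$. The newcomer still has a pass, and it is still young because $m\ge3$. Let it download once more, so that $z'=z-1$.

Repeat this procedure. Each round uses one arrival and lowers $z'$, so there are at most $Z'/(m-1)$ arrivals, with $Z'$ evaluated in the initial state. Each arrival adds $m-1$ to $Z'$, and each download subtracts one. So there are at most $2Z'$ downloads.
\end{IEEEproof}

A \emph{cycle} starts from a state with $Y=0$ and $N=n\ge8T$. Let $\sigma$ be the first integer time $t\ge1$ with $Y(t)=0$, and let $\rho$ be the time of the $\lfloor n/8\rfloor$th transition. The cycle ends at $\tau=\min(\sigma,\rho)$, and it \emph{succeeds} if $\sigma<\rho$. Let $\nu$ be the number of transitions in $[0,\tau]$. Up to time $\rho$ we have $Y\le n/8$ and $N\ge7n/8$, so all states are dominated.

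\begin{lemma}\label{lem:cycle}
Every moment of $\tau$ and of $\nu$ is bounded uniformly over the starting states of cycles.
\end{lemma}
\begin{IEEEproof}
We combine the two preceding lemmas as in the proof of Harris' theorem in~\cite{HM}. For an integer $t\ge0$, write $f_t=f(X(t))$, and let $\E_t$ denote expectation given the history up to $t$. We work on $\{\tau>t\}$. Lemma~\ref{lem:young} and Dynkin's formula, stopped at $\rho$, give
\[
\E_t\big[f_{t+1}\ind{\tau>t+1}\big]\le\alpha f_t+A,\qquad \alpha=e^{-c_2},\quad A=c_3/c_2 .
\]
Let $R=2A/(1-\alpha)$. If $f_t\le R$, then $Z'$ is bounded, and Lemma~\ref{lem:clear} needs a bounded number of moves. Before $\rho$, each move has rate at least $\min(\mu/2,\lambda\Prob(K\ge2))$. By~\eqref{eq:total}, the total transition rate is bounded along the way. So with probability at least some constant $\delta>0$, the chain makes these moves and no other transition until time $\min(t+1,\rho)$, and then $\tau\le t+1$.

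With $A'=2A/\delta$, we obtain
\[
\E_t\big[(f_{t+1}+A')\ind{\tau>t+1}\big]\le
\begin{cases}
\frac{1+\alpha}2f_t+A', & f_t>R,\\[2pt]
f_t+A'-A, & f_t\le R.
\end{cases}
\]
Both expressions are at most $\beta(f_t+A')$ for a constant $\beta<1$. Since $f_0=1$ and $f\ge1$, iteration gives $\Prob(\tau>t)\le\beta^t$.

Finally, $Y$ never exceeds the number of arrivals so far. While this number is at most $2\lambda t$, the transition rate is at most $\lambda+U+4\mu\lambda t$. Poisson tail bounds now show that $\nu\le2t(\lambda+U+4\mu\lambda t)$, except with probability exponentially small in $t$.
\end{IEEEproof}

\begin{theorem}\label{thm:transient}
If $\kappa>1$ and $\lambda>U$, then MS is transient under every eager strategy, and $N(t)\to\infty$ almost surely.
\end{theorem}
\begin{IEEEproof}
\textbf{One cycle.} Let $\Delta=z_1(\tau)-n$, so that $|\Delta|\le\nu\le n/8$. The count $z_1$ rises at rate $\lambda$ and falls at rate at most $U+\mu y_1$. Hence
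\[
\E\Delta\ge(\lambda-U)\E\tau-\mu\E\int_0^\tau y_1\,dt .
\]
We have $y_1=0$ until the seed gives chunk $1$ to a young peer. The probability that this happens during the cycle is at most
\[
U\,\E\int_0^\tau\frac YN\,dt\le\frac{2U}{n}\E[\tau\nu]=O(1/n).
\]
Since $y_1\le Y\le\nu$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:cycle} give $\E\int_0^\tau y_1\,dt=O(n^{-1/2})$. Failure requires $\nu\ge\lfloor n/8\rfloor$, which has probability $O(n^{-3})$. On success, $\tau\ge1$. Therefore $\E\Delta\ge(\lambda-U)/2$ for large $n$.

Let $M=1/(n+\Delta)$ on success and $M=1$ on failure. There is an integer $n_0\ge8T$ such that, for all $n\ge n_0$,
\[
\E M\le\frac1n-\frac{\E\Delta}{n^2}+\frac{2\E\Delta^2}{n^3}+O(n^{-3})\le\frac1n .
\]

\textbf{Successive cycles.} A successful cycle ends with $Y=0$ and $N=n+\Delta$, so another can begin. The successive values of $M$, started at $1/n$ and stopped when they reach $1/n_0$ or more, form a nonnegative supermartingale. If $n\ge2n_0$, it is stopped with probability at most $1/2$. Otherwise infinitely many cycles succeed, each lasting at least one time unit, and the swarm never empties.

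\textbf{Reaching a large club.} From the empty state, let one peer arrive and receive $m-1$ chunks from the seed. This is possible because the chunks it lacks are rarest. Fix an outcome of positive probability, and label the remaining chunk $1$. Let $2n_0$ more peers arrive, and apply Lemma~\ref{lem:clear} with nobody holding chunk $1$. This leads to a state with $Y=0$ and $N\ge2n_0$.

So the chain can leave the empty state and, with positive probability, never return. By irreducibility it is transient. It then spends finite time in each finite set, which gives $N(t)\to\infty$.
\end{IEEEproof}

\begin{corollary}\label{cor:legacy}
Let each arrival be, independently, a legacy peer with probability $q$ and a peer with no passes otherwise. Then MS is stable if $q<1/(m-1)$ or $\lambda<U$. It is transient if $q>1/(m-1)$ and $\lambda>U$.
\end{corollary}
\begin{IEEEproof}
The strategy is eager and $\kappa=q(m-1)$. Apply Theorems~\ref{thm:stable}, \ref{thm:light} and~\ref{thm:transient}.
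\end{IEEEproof}

\section{Scaling of Swarm Size and Sojourn Time}

Below the threshold, violations cannot make the sojourn time grow faster than logarithmically in the load. For obedient peers, \cite{RPS} gives a bound that does not grow with $\lambda$. We do not know whether the logarithm is needed when there are violations.

\begin{theorem}\label{thm:sojourn}
Let $\kappa<1$. There is a constant $c_*$, depending only on $m,T,\mu,U$ and the distribution of $K$, with the following property. Under MS, for every admissible strategy and every $\lambda\ge1$, the stationary mean swarm size is at most $c_*\lambda\log(e\lambda)$, and the mean sojourn time is at most $c_*\log(e\lambda)$.
\end{theorem}
\begin{IEEEproof}
Take $V$ from~\eqref{eq:V}. The jumps of $Z+CF$ are bounded. Together with Lemma~\ref{lem:hinge}, this gives a constant $c$, independent of $\lambda\ge1$ and of the strategy, such that $V\le cN$, $Q^+V\le c(\lambda+\Lambda)$, and every jump of $V$ has size at most $c\lambda$. Put $W=V+c\lambda$. Since $\sum_{x'}Q(x,x')|V(x')-V(x)|=2Q^+V-QV$, we have
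\[
Q(W^2)\le2W\,QV+c\lambda(2Q^+V-QV)=(2V+c\lambda)\,QV+2c\lambda\,Q^+V .
\]
If $N\ge N_0$, the first term on the right is at most $-\lambda N$, by~\eqref{eq:neg} and $V\ge N/2$. If $N<N_0$, it is at most $c^2(2N_0+\lambda)(\lambda+\Lambda)$. By~\eqref{eq:N0}, $N_0=O(\lambda\log(e\lambda))$. So for another such constant $c'$, in every state,
\[
Q(W^2)\le-\lambda N+c'\lambda\log(e\lambda)\,(\lambda+\Lambda).
\]
The moment bound applied to~\eqref{eq:QZ} gives $\E\Lambda\le m\lambda$. Applied to $W^2$, it then gives $\E N\le c'(m+1)\lambda\log(e\lambda)$. Little's law gives the bound on the sojourn time.
\end{IEEEproof}

\section{A Policy That Does Not Rely on Ties}

MS releases a common chunk as soon as another chunk gets one copy ahead of it. To prevent this, we compare each count with the minimum only. Under \emph{excess-suppression} (ES), the suppressed set is
\[
\{j\in[m]:\ y_j\ge\uy+T\}.
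\]
Passes and strategies are defined as before. ES needs the same information as MS, and the change has no effect on an obedient swarm that starts empty.

\begin{proposition}\label{prop:same}
If $K\equiv0$, then MS and ES suppress the same chunks in every state reachable from the empty state. With the same rule for choosing among permitted chunks, they therefore define the same chain and have the same stationary sojourn time.
\end{proposition}
\begin{IEEEproof}
The gap $\oy-\uy=\oz-\uz$ rises only when a mode is downloaded, and then by one. Under either policy, such a download requires the gap to be below $T$. So the gap never exceeds $T$. If it is below $T$, both suppressed sets are empty. If it equals $T$, both consist of the modes.
\end{IEEEproof}

\begin{theorem}\label{thm:ES}
Under ES, the following statements hold.
\begin{enumerate}
\item If $\kappa<m-1$, then the swarm is stable for every $\lambda>0$ and every admissible strategy, and the bounds of Theorem~\ref{thm:sojourn} hold.
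\item If $\kappa=m-1$ and $\lambda>U$, then the swarm is transient under every eager strategy.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Rarest chunks are still never suppressed, so parts (a) and (b) of Lemma~\ref{lem:rates} hold. Every unsuppressed chunk $j$ now satisfies
\[
R_j\le(1+\mu T/U)(U+\mu\uy)\le m(1+\mu T/U)\Lambda .
\]
Hence Lemma~\ref{lem:rates}(c) and Lemma~\ref{lem:slack} hold with
\[
\zeta=bN,\qquad b=\frac1{m^2(1+\mu T/U)} .
\]
The hypothesis $\kappa<m-1$ says that $p=\Prob(K\le m-2)>0$. Replace~\eqref{eq:const1} by this $b$ and $C=m+2$, keep~\eqref{eq:const2} and~\eqref{eq:N0}, and delete the term $CF$ from~\eqref{eq:V}. In place of~\eqref{eq:QV}, we get $QV\le(C-1)\lambda-\Lambda/2-G$. Region 2 in the proof of Theorem~\ref{thm:stable} is now empty, and the arguments for Regions 1, 3 and 4 are unchanged. This proves~\eqref{eq:neg}. Stability follows, and the proof of Theorem~\ref{thm:sojourn} applies to the new $V$.

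2) Every peer arrives with at least $m-1$ passes. During a cycle, and during the construction of a large club, chunk $1$ is rarest, so passes are spent only on chunks $j\ge2$. Every young peer therefore has a pass and is ready. So Lemma~\ref{lem:clear} holds with no arrivals needed, and $\Lambda'\ge\mu Y/2\ge\mu Z'/(2m)$ during a cycle. It follows that
\[
QZ'=(m-1)\lambda-\Lambda'\le-(\lambda+\Lambda')/2
\]
for large $Z'$. This replaces~\eqref{eq:Phi}, with $\Phi=Z'$, and gives Lemma~\ref{lem:young} on the states that a cycle can visit. The proofs of Lemma~\ref{lem:cycle} and Theorem~\ref{thm:transient} then apply.
\end{IEEEproof}

\section{Conclusion}

We determined how often the ban on the mode can be broken. Fewer than one usable pass per peer, on average, leaves mode-suppression stable at every arrival rate under every admissible strategy. More than one, spent eagerly, reduces its capacity to that of the seed. The threshold does not depend on $T$ or on the contact rates, and it amounts to a fraction $1/m$ of all transfers. Suppressing every chunk that is at least $T$ copies ahead of the rarest raises the tolerance from $1$ to $m-1$, while leaving the stationary behavior of an obedient swarm unchanged. The borderline cases $\kappa=1$ and $\lambda=U$, and the removal of the logarithm from Theorem~\ref{thm:sojourn}, remain open.

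\begin{thebibliography}{9}
\bibitem{HZ} B.~Hajek and J.~Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol.~1, no.~2, pp.~246--273, 2011.
\bibitem{RPS} V.~Reddyvari, P.~Parag, and S.~Shakkottai, ``Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
\bibitem{ZH} J.~Zhu and B.~Hajek, ``Stability of a peer-to-peer communication system,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.
\bibitem{NRE} I.~Norros, H.~Reittu, and T.~Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, vol.~67, pp.~183--206, 2011.
\bibitem{OAN} B.~O\u{g}uz, V.~Anantharam, and I.~Norros, ``Stable, scalable, decentralized P2P file sharing with non-altruistic peers,'' arXiv:1107.3166, 2011.
\bibitem{BW} O.~Bilgen and A.~B. Wagner, ``A new stable peer-to-peer protocol with non-persistent peers,'' arXiv:1708.09087, 2017.
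\bibitem{KMS} N.~Khan, M.~Moharrami, and V.~Subramanian, ``Rarest-first with probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.
\bibitem{Hajek} B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, pp.~502--525, 1982.
\bibitem{HM} M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, pp.~109--117.
\end{thebibliography}

\end{document}
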